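\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\allowdisplaybreaks

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\PF}{\text{PF}}
\newcommand{\IF}{\text{IF}}
\newcommand{\DF}{\text{DF}}
\newcommand{\CL}{\text{CL}}
\newcommand{\XY}{\text{XY}}

\title{Independent Feedback in the Gaussian Multiple-Access Channel: Sum-Capacity with a Weak Transmitter and at High Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
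\maketitle

\begin{abstract}
The two-user Gaussian multiple-access channel with unit gains and unit noise variances is studied under three kinds of feedback: the true output, one independent copy of the output shared by the transmitters, and a separate independent copy for each. When the power $P_1$ is bounded and $P_2/P_1$ is small enough, the second transmitter adds $\Theta(P_2)$ to the sum-capacity under perfect feedback, $\Theta(P_1^{1/4}P_2^{3/4})$ under separate copies, and $\Theta(P_1^{1/3}P_2^{2/3})$ under a shared copy. In this regime both kinds of independent feedback exceed Ozarow's perfect-feedback sum-capacity. When both powers tend to infinity, the gap to full cooperation is asymptotic to $1/(2\sqrt{P_1}+2\sqrt{P_2})$ nats under perfect feedback and under a shared copy, and to twice that under separate copies. Thus, to leading order at high power, Ozarow's advantage over the Cover-Leung sum-rate requires no knowledge of the receiver's noise. All converses for independent feedback follow from one new outer bound, proved with a transportation inequality.
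\end{abstract}

\section{Introduction}

Feedback can enlarge the capacity region of a multiple-access channel (MAC) \cite{gw,cl}. For the two-user Gaussian MAC, Ozarow \cite{ozarow} found the feedback capacity region, which is strictly larger than the Cover-Leung (CL) region \cite{cl}. In his code each transmitter repeatedly sends the receiver's current estimation error. The code therefore relies on the transmitters seeing exactly what the receiver sees.

Kosut, Effros, and Langberg \cite{kel} call this use of feedback \emph{innovation}. To measure its value, they compare perfect feedback (PF) with two models that make it impossible. Under \emph{independent feedback} (IF), both transmitters observe one copy of the output, generated with fresh noise. Under \emph{doubly-independent feedback} (DF), each observes its own such copy. They show that the CL region remains achievable in both models. They also show that a fresh copy can raise a single transmitter's rate by giving the receiver, in effect, a second look at the inputs, which they call \emph{pooling}. They leave open whether Ozarow's rates can be reached without innovation, whether the sum-capacities of the models ever differ, and whether IF and DF ever differ. We study these problems on the Gaussian channel.

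\begin{question}\label{q:main}
How does the sum-capacity of the Gaussian MAC compare with Ozarow's when the transmitters learn nothing about the receiver's noise? Does it matter whether they see the same feedback noise?
\end{question}

We answer Question~\ref{q:main} in two regimes, for unit gains and unit noise variances. Write $\sC(x)=\frac12\ln(1+x)$ and $\sigma=\sqrt{P_1}+\sqrt{P_2}$, so that full cooperation gives rate $\sC(\sigma^2)$. The sum-capacity $C$ behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|ccc}
Regime & Quantity & PF & DF & IF\\ \hline
$P_1$ bounded, $P_2/P_1$ small & $C-\sC(P_1)$ & $\Theta(P_2)$ & $\Theta(P_1^{1/4}P_2^{3/4})$ & $\Theta(P_1^{1/3}P_2^{2/3})$\\
$P_1,P_2\to\infty$ & $\sC(\sigma^2)-C$ & $\sim 1/(2\sigma)$ & $\sim 1/\sigma$ & $\sim 1/(2\sigma)$
\end{tabular}
\end{center}

We first prove an outer bound (Theorem~\ref{thm:outer}). It says that a code which spends $\eps$ nats of sum-rate on forwarding feedback noise gains at most $O(\sqrt\eps)$ in each individual rate constraint from pooling. Up to these two corrections, the IF region lies in Ozarow's region and the DF region lies in the CL region.

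We next show that the square root can be attained, which gives the first row of the table (Theorem~\ref{thm:weak}). The weak transmitter tries to decode short codewords sent slightly above capacity, and sometimes succeeds where the receiver fails. It follows that both independent-feedback regions strictly contain Ozarow's entire region when $P_1$ is fixed and $P_2$ is small enough. The same holds at sufficiently low equal powers, where the sum-capacity improves by a constant factor (Corollary~\ref{cor:contain}).

We then establish the second row (Theorem~\ref{thm:high}). Under IF, we construct a code that aligns the two inputs asymptotically as well as Ozarow's code does, while the feedback noise cancels before it reaches the receiver. Under DF, the CL scheme already attains the optimal gap to leading order. So at high power, the leading part of Ozarow's advantage survives when the feedback noise is made independent of the receiver's noise. It is lost when the two transmitters' noises are also made independent of each other.

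Both models are instances of generalized feedback \cite{carleial}, and DF is the user-cooperation model of \cite{sea} with unit gains. The closest earlier outer bounds are those of Tandon and Ulukus \cite{tu}, based on dependence balance \cite{hw}. For fixed $P_1$ and small $P_2$ they permit a gain of order $\sqrt{P_2}$, whereas the CL scheme and Gaussian compress-forward \cite{ceg,egk} give order $P_2$. At high power, evaluating \cite[Theorem~4]{tu} for DF gives a gap of at least $(1-o(1))/(\sqrt3\,\sigma)$. That already places DF below PF, and Theorem~\ref{thm:high} finds the exact constant. Lapidoth and Wigger \cite{lw} adapt Ozarow's code to feedback that is a noisy version of the receiver's output. The rate of their two-step linear scheme \cite[Corollary~IV.6]{lw} already improves when the two feedback noises coincide. Square-root corrections to the cut-set bound were developed for relay channels in \cite{wo,lo}, through optimal transport in \cite{bwo}, and through auxiliary variables in \cite{egn}. Our outer bound carries that idea to two transmitters that interact through feedback. Sources for the ingredients of our codes are given where they are used.

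\section{Model}

\emph{Notation:} Rates are in nats, $[a:b]=\{a,\ldots,b\}$, $X^i=(X_1,\ldots,X_i)$, and $x^+=\max\{x,0\}$. The function $\sC$ and the number $\sigma$ are as above, and $s=\min\{1,\sigma\}$.

At time $i$ the transmitters send $X_{1i}$ and $X_{2i}$. With $S_i=X_{1i}+X_{2i}$, the receiver observes $Y_i=S_i+Z_i$. Transmitter $j$ observes $Y_{ji}$, where
\begin{align*}
\text{PF: }& Y_{1i}=Y_{2i}=S_i+Z_i,\\
\text{IF: }& Y_{1i}=Y_{2i}=S_i+Z'_i,\\
\text{DF: }& Y_{1i}=S_i+Z'_i,\quad Y_{2i}=S_i+Z''_i.
\end{align*}
The noises $Z_i,Z_i',Z_i''$ are i.i.d.\ $\calN(0,1)$ and independent of the messages. The messages $M_j\in[1:\lceil e^{nR_j}\rceil]$ are independent and uniform, and $M=(M_1,M_2)$. The input $X_{ji}$ is a function of $(M_j,Y_j^{i-1})$, subject to $\E\|X_j^n\|^2\le nP_j$. The receiver estimates $M$ from $Y^n$. For each model XY, the capacity region $\calC_{\XY}$ is the closure of the set of rate-pairs attainable with vanishing average error probability. The sum-capacity $C_{\XY}$ is the largest value of $R_1+R_2$ in it.

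Consider the inequalities
\begin{equation}\label{known}
R_j\le \sC\big(P_j(1-\rho_j^2)\big),\ \ j=1,2,\qquad R_1+R_2\le \sC\big(P_1+P_2+2\rho\sqrt{P_1P_2}\big),
\end{equation}
with parameters in $[0,1]$. Ozarow \cite{ozarow} proved that $\calC_\PF$ is the union of these regions over $\rho_1=\rho_2=\rho$. The Gaussian CL region is their union over $\rho=\rho_1\rho_2$. It is contained in both $\calC_\IF$ and $\calC_\DF$ \cite{carleial}, \cite[Theorem~1]{kel}, and we denote its largest sum-rate by $C_\CL$.

Our achievability proofs use two standard conventions. First, a typicality test requires the relevant empirical information densities to be at least their means minus a small slack. The true codewords pass by the law of large numbers, and Markov's inequality gives the usual packing bounds. Second, powers and error probabilities are computed with all earlier decisions replaced by their correct values, which does not change the first error event. An encoder about to exceed its energy budget falls silent. This has vanishing probability when the computed power is below the constraint, and an arbitrarily small excess of power can be removed by adding idle time.

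\section{An outer bound for independent feedback}

\begin{theorem}\label{thm:outer}
Let $\XY\in\{\IF,\DF\}$. If $(R_1,R_2)\in\calC_\XY$, then there exist $\eps\ge0$ and $\rho_1,\rho_2,\rho\in[0,1]$ such that
\begin{align}
R_j&\le \sC\big(P_j(1-\rho_j^2)\big)+s\sqrt{10\eps},\quad j=1,2,\label{ob_ind}\\
R_1+R_2&\le \sC\big(P_1+P_2+2\rho\sqrt{P_1P_2}\big)-\eps.\label{ob_sum}
\end{align}
For IF, the parameters satisfy $\rho_1=\rho_2=\rho$. For DF, they satisfy $\rho=\rho_1\rho_2$ and
\begin{equation}\label{ob_df}
R_1\le \sC\big(P_1(1-\rho_1^2)\big)+s\sqrt{5P_2}.
\end{equation}
\end{theorem}

The sequences $Y^n$ and $Y_j^n$ need not have the same law, because the inputs react to the noise in $Y_j^n$. The next lemma shows that if this reaction is weak, then $Y_j^n$ says nearly as much about the messages as $Y^n$ does.

\begin{lemma}\label{lem:transport}
Fix an IF or DF code and $j\in\{1,2\}$, and write $Y_j^n=S^n+N^n$. Let $G$ be a random variable that determines $M$ and satisfies
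\begin{equation}\label{hyp}
I(N^n;G)\le n\eps,\qquad \E\big\|S^n-\E[S^n|G]\big\|^2\le 2n\eps .
\end{equation}
Then $H(M|Y_j^n)\le H(M|Y^n)+ns\sqrt{10\eps}$.
\end{lemma}

\begin{IEEEproof}
We omit the superscript $n$. Talagrand's inequality \cite{talagrand} states that any law $\pi$ on $\mathbb R^n$ can be coupled with $\calN(0,I_n)$ at mean squared distance at most $2D(\pi\|\calN(0,I_n))$. Apply it to the law of $N$ given each value of $G$. This gives $N^*\sim\calN(0,I_n)$, independent of $G$, with $\E\|N-N^*\|^2\le 2I(N;G)\le 2n\eps$.

Given $G$, draw $S^*$ from the conditional law of $S$, independently of $(S,N,N^*)$, and put $Y^*=S^*+N^*$. Then $(M,S^*)$ has the law of $(M,S)$ and is independent of $N^*$. In both models $Z$ is independent of $(M,S)$, so $(M,Y^*)$ has the law of $(M,Y)$. With $\hat S=\E[S|G]$,
\[
Y_j-Y^*=(S-\hat S)+(N-N^*)-(S^*-\hat S).
\]
Given $G$, the last term has mean zero and is independent of the others. Hence
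\begin{equation}\label{close}
\E\|Y_j-Y^*\|^2\le \big(2\sqrt{2n\eps}\big)^2+2n\eps=10n\eps .
\end{equation}

We now turn this coupling into an estimate of $M$ from $Y_j$. Fix $t>0$, let $W\sim\calN(0,I_n)$ be independent of everything else, and put $\bar Y=Y+\sqrt t\,W$. Define
\[
f_m(y)=\Prob(M=m|\bar Y=y),\qquad g_m(y)=\E f_m(y+\sqrt t\,W).
\]
The variational formula for divergence, applied to $\calN(y^*,tI_n)$ and $\calN(y,tI_n)$, gives the log-Harnack inequality
\[
\ln g_m(y)\ge \E\ln f_m(y^*+\sqrt t\,W)-\frac{\|y-y^*\|^2}{2t}.
\]
Since $\sum_m g_m(y)=1$, substituting $(M,Y_j,Y^*)$ and using \eqref{close} yields
\begin{equation}\label{step1}
H(M|Y_j)\le-\E\ln g_M(Y_j)\le H(M|\bar Y)+5n\eps/t .
\end{equation}

It remains to bound the cost of the added noise. Let $v=1+\sigma^2$, so that $\E\|Y\|^2\le nv$. The estimate $v\bar Y/(v+t)$ of $Y$ has mean squared error at most $nvt/(v+t)$. Therefore
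\begin{align}
H(M|\bar Y)-H(M|Y)&\le I(M,S;Y|\bar Y)=h(Y|\bar Y)-h(Z|Z+\sqrt t\,W)\nonumber\\
&\le\frac n2\ln\frac{v(1+t)}{v+t}\le\frac{nts^2}{2}.\label{step2}
\end{align}
Combine \eqref{step1} and \eqref{step2}, and take the infimum over $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
Take a sequence of codes with vanishing error probability, so that $H(M|Y^n)=o(n)$. For each code let $\eps=\frac1nI(S^n;Y^n|M)$. Then
\begin{equation}\label{sum_n}
n(R_1+R_2)-o(n)\le I(M;Y^n)=I(S^n;Y^n)-n\eps\le n\,\sC\big(\tfrac1n\E\|S^n\|^2\big)-n\eps .
\end{equation}

We check \eqref{hyp} for $G=(M,Y^n)$. For either feedback noise, data processing gives $I(N^n;G)=I(N^n;Y^n|M)\le n\eps$. The I-MMSE identity \cite{gsv} states that
\[
I(S^n;Y^n|M)=\frac12\int_0^1\E\big\|S^n-\E[S^n|M,\sqrt\gamma S^n+Z^n]\big\|^2\,d\gamma .
\]
The integrand is nonincreasing, so its value at $\gamma=1$ is at most $2n\eps$. Lemma~\ref{lem:transport} now gives
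\begin{equation}\label{ind_n}
nR_1\le I(M_1;Y_2^n|M_2)+H(M|Y_2^n)\le I(M_1;Y_2^n|M_2)+ns\sqrt{10\eps}+o(n),
\end{equation}
and likewise for $R_2$.

\emph{IF model.} Define $\rho$ by $|\E\langle X_1^n,X_2^n\rangle|=\rho\,(\E\|X_1^n\|^2\,\E\|X_2^n\|^2)^{1/2}$, with $\rho=0$ if an input vanishes. Then $\frac1n\E\|S^n\|^2\le P_1+P_2+2\rho\sqrt{P_1P_2}$. Since $X_{2i}$ is a function of $(M_2,Y_2^{i-1})$, for every constant $a$,
\[
I(M_1;Y_2^n|M_2)\le\sum_{i=1}^n\big[h(X_{1i}-aX_{2i}+Z_i')-h(Z_i')\big]\le n\,\sC\big(\tfrac1n\E\|X_1^n-aX_2^n\|^2\big).
\]
For the best $a$, this is at most $n\sC(P_1(1-\rho^2))$. The bound for $R_2$ is symmetric.

\emph{DF model.} Put $A_i=X_{1i}+Z_i''$, $B_i=X_{2i}+Z_i'$, and $T_i=(A^{i-1},B^{i-1})$. Each transmitter knows its own inputs, so $X_{1i}$ is a function of $(M_1,B^{i-1})$ and $X_{2i}$ is a function of $(M_2,A^{i-1})$. With $\varphi$ the standard normal density, the joint density of $(M_1,M_2,T_i)$ is
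\[
\Big[p(m_1)\prod_{k<i}\varphi\big(a_k-x_{1k}(m_1,b^{k-1})\big)\Big]\Big[p(m_2)\prod_{k<i}\varphi\big(b_k-x_{2k}(m_2,a^{k-1})\big)\Big].
\]
Thus $X_{1i}$ and $X_{2i}$ are independent given $T_i$; compare the dependence-balance argument in \cite{tu}. Define $\rho_j$ by $P_j(1-\rho_j^2)=\frac1n\sum_i\E\operatorname{Var}(X_{ji}|T_i)$. The conditional means $\E[X_{ji}|T_i]$ have average power at most $P_j\rho_j^2$. By conditional independence and the Cauchy--Schwarz inequality, $\frac1n\E\langle X_1^n,X_2^n\rangle\le\rho_1\rho_2\sqrt{P_1P_2}$. Also, given $(M_2,T_i)$, the variable $B_i$ reveals only the fresh noise $Z_i'$. Hence
\[
I(M_1;Y_2^n|M_2)\le I(M_1;A^n,B^n|M_2)\le\sum_{i=1}^n\big[h(A_i|T_i)-h(Z_i'')\big]\le n\,\sC\big(P_1(1-\rho_1^2)\big),
\]
and symmetrically for $R_2$.

To obtain \eqref{ob_df}, apply Lemma~\ref{lem:transport} with $j=2$ and $G=(M,B^n)$ instead. This $G$ determines $X_1^n$, so $\E\|S^n-\E[S^n|G]\|^2\le nP_2$. Moreover,
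\[
I(Z''^n;G)=h(B^n|M)-\sum_{i=1}^n h(B_i|M,Z''^n,B^{i-1})=h(B^n|M)-h(Z'^n)\le nP_2/2 .
\]
So \eqref{ind_n} also holds with $P_2/2$ in place of $\eps$.

In both models the parameters lie in a compact set, since $\eps\le\sC(\sigma^2)$. Passing to a convergent subsequence in \eqref{sum_n} and \eqref{ind_n} proves the theorem for achievable pairs. Compactness extends it to their closure.
\end{IEEEproof}

\section{With one weak transmitter, independent feedback beats perfect feedback}

\begin{theorem}\label{thm:weak}
For every $\bar P>0$ there exists $r_0>0$ such that, for $0<P_1\le\bar P$ and $0<P_2\le r_0P_1$,
\begin{align*}
C_\PF&=\sC(P_1)+\Theta(P_2),\\
C_\DF&=\sC(P_1)+\Theta\big(P_1^{1/4}P_2^{3/4}\big),\\
C_\IF&=\sC(P_1)+\Theta\big(P_1^{1/3}P_2^{2/3}\big).
\end{align*}
The implied constants are positive and depend only on $\bar P$. The lower bounds for DF and IF are achieved with $R_2=0$.
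\end{theorem}

The exponents arise as follows. Transmitter 1 uses an inner code of length $\ell$ whose rate exceeds capacity by two standard deviations of the normalized information density. Because its noise is independent of the receiver's, transmitter 2 sometimes decodes a word about which the receiver is still uncertain. This is worth order $\sqrt\ell$ nats per word, while the randomness in its decision costs only $O(1)$ nats. Transmitter 1 can then divert power of order $\sqrt{P_1/\ell}$ to a signal that both transmitters send coherently. Under IF we may choose $\ell$ freely. Under DF, transmitter 2 must spend $O(1)$ energy per word to report its decision, so we take $\ell$ of order $1/P_2$.

\begin{proposition}\label{prop:pool}
For every $\bar P>0$ there exist $\Lambda,\theta,c>0$ with the following property. Let $0<P\le\bar P$, let $\ell$ be an integer with $\ell P\ge\Lambda$, let $0<p\le\theta\sqrt{P/\ell}$, and put
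\[
R=\sC(P)+c\,p^{1/2}(P/\ell)^{1/4}-3/\ell .
\]
Then $(R,0)\in\calC_\IF$ at powers $(P,p)$, and $\big(\frac{\ell}{\ell+9}R,0\big)\in\calC_\DF$ at powers $(P,p+9/\ell)$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:pool}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:weak}]
Let $r=P_2/P_1\le1$. All constants, and the meaning of ``small $r$,'' depend only on $\bar P$.

\emph{Achievability.} For PF, the no-feedback sum-rate $\sC(P_1+P_2)$ suffices.

For IF, apply Proposition~\ref{prop:pool} with $P=P_1$, $p=P_2$, and $\ell=\lceil A/(P_1r^{2/3})\rceil$, where $A$ is a constant. For small $r$ we have $\ell\le2A/(P_1r^{2/3})$. Then $\ell P\ge Ar^{-2/3}$ and $\sqrt{P/\ell}\ge P_1r^{1/3}/\sqrt{2A}$, so both hypotheses hold for small $r$. We obtain
\[
R-\sC(P_1)\ge P_1r^{2/3}\big(c(2A)^{-1/4}-3/A\big),
\]
and we fix $A$ large enough that the last factor is positive.

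For DF, take $P=P_1$, $p=P_2/2$, and $\ell=\lceil18/P_2\rceil$, so that $p+9/\ell\le P_2$. For small $r$ we have $\ell\le36/P_2$. Then $\ell P\ge18/r$ and $\sqrt{P/\ell}\ge P_1\sqrt r/6$, so the hypotheses again hold for small $r$. The achieved rate is at least
\[
\sC(P_1)+c\,(P_2/2)^{1/2}(P_1P_2/36)^{1/4}-O(P_2).
\]
The middle term has order $P_1r^{3/4}$ and dominates the last for small $r$.

\emph{Converse.} Take a rate-pair attaining the sum-capacity, and let $\Delta=R_1+R_2-\sC(P_1)\ge0$. Use the parameters from Theorem~\ref{thm:outer}, or those from \eqref{known} with $\eps=0$ for PF. In every case $\rho\le\rho_1$, and hence $R_1\le\sC(P_1(1-\rho^2))+\eta$, where
\[
\eta=0\ \ (\PF),\qquad \eta=s\sqrt{5P_2}\ \ (\DF),\qquad \eta=s\sqrt{10\eps}\ \ (\IF).
\]
The cut-set bound \cite[Theorem~18.4]{egk} gives $R_2\le I(X_2;Y,Y_1|X_1)\le\sC(2P_2)\le P_2$. Since $\Delta\ge0$,
\[
\frac{P_1\rho^2}{2(1+\bar P)}\le\sC(P_1)-\sC\big(P_1(1-\rho^2)\big)\le\eta+P_2 .
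\]
The sum-rate bound therefore yields
\[
\Delta\le P_2/2+\rho\sqrt{P_1P_2}-\eps\le O\big(P_2+\sqrt{\eta P_2}\big)-\eps .
\]
As $s\le2\sqrt{P_1}$, this proves the claims for PF and DF. For IF it gives $\Delta\le O(P_2)+a\eps^{1/4}-\eps$ with $a=O(P_1^{1/4}P_2^{1/2})$. Finally, $a\eps^{1/4}-\eps\le a^{4/3}$ for every $\eps\ge0$.
\end{IEEEproof}

The gain is large enough to dominate the whole perfect-feedback region, and it carries over to equal powers.

\begin{corollary}\label{cor:contain}
\begin{enumerate}
\item For every $P_1>0$ and all sufficiently small $P_2>0$, we have $C_\PF<C_\DF<C_\IF$ and $\calC_\PF\subsetneq\calC_\DF\cap\calC_\IF$.
\item There exist $\delta,P_0>0$ such that, for $0<P_1=P_2=P\le P_0$, the pair $R_1=R_2=(1+\delta)P/2$ lies in $\calC_\DF\cap\calC_\IF$. At these powers $\calC_\PF\subsetneq\calC_\DF\cap\calC_\IF$ and $\min\{C_\DF,C_\IF\}\ge(1+\delta)C_\PF$.
\end{enumerate}
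\end{corollary}

\begin{IEEEproof}
By \eqref{known}, every pair in $\calC_\PF$ satisfies $R_j\le\sC(P_j)\le P_j/2$.

For the first part, the ordering follows from Theorem~\ref{thm:weak}. For the inclusion, devote a fraction $12P_2$ of the time to pairs of slots. In the first slot of a pair, transmitter 2 alone sends a Gaussian code symbol of variance $0.1$. In the second, transmitter 1 alone sends three times the feedback it has just received. The receiver's combined signal-to-noise ratio is $0.1(1+9/10)=0.19$, which gives $R_2=6P_2\,\sC(0.19)>0.52P_2$. These slots use average powers $59.4P_2$ and $0.6P_2$. In the remaining time, apply Theorem~\ref{thm:weak} at powers $(P_1-60P_2,\,0.4P_2)$. In either model this gives
\[
R_1\ge(1-12P_2)\big[\sC(P_1-60P_2)+\Omega(P_2^{3/4})\big]>\sC(P_1)
\]
for small $P_2$.

For the second part, take $\bar P=1$ and powers $(r,r^2)$. For small $r$, Theorem~\ref{thm:weak} gives, in both models, a rate
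\[
R_1\ge r/2-r^2/4+\Omega(r^{7/4})>(r+r^2)/2 .
\]
Fix such an $r$, put $P_0=(r+r^2)/2$, and write this rate as $(1+\delta)P_0$. Exchanging the roles of the transmitters half of the time proves the claim at $P=P_0$. Time-sharing with silence proves it for $P<P_0$.
\end{IEEEproof}

\section{At high power, shared noise replaces innovation to leading order}

Let $\Gamma_\XY=\sC(\sigma^2)-C_\XY$ be the gap to full cooperation, and let $\omega=P_1^{-1/2}+P_2^{-1/2}$. We will use the relations
\begin{equation}\label{rel}
\omega\sqrt{P_1P_2}=\sigma,\qquad 1/\sigma\le\omega/4,\qquad P_j\ge\omega^{-2}.
\end{equation}

\begin{theorem}\label{thm:high}
As $\min\{P_1,P_2\}\to\infty$, uniformly in the ratio of the powers,
\[
\Gamma_\PF=\frac{1+O(\omega)}{2\sigma},\qquad\Gamma_\IF=\frac{1+O(\omega)}{2\sigma},\qquad\Gamma_\DF=\frac{1+O(\omega)}{\sigma}.
\]
The formula for $\Gamma_\DF$ also holds for $\sC(\sigma^2)-C_\CL$.
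\end{theorem}

The formulas for PF and CL are evaluations of \eqref{known}, included for comparison. For $P_1=P_2=P$ the theorem gives
\[
C_\IF=C_\PF+O(1/P),\qquad C_\DF=C_\CL+O(1/P),\qquad C_\PF-C_\CL\sim\frac1{4\sqrt P}.
\]
It also shows that $\calC_\PF$ and $\calC_\DF$ are incomparable at high power. Indeed $C_\DF<C_\PF$ there, while compress-forward achieves $R_1=\sC\big(P_1+\frac{P_1P_2}{1+2P_1+P_2}\big)>\sC(P_1)$ under DF \cite[Chapter~16]{egk}. This single-rate advantage was noted in \cite{kel}.

The IF code keeps the amplification and sign alternation of Ozarow's code. Each message is written as an expansion whose digits are Gaussian codewords. After each block the transmitters decode each other's leading digit, remove it, and amplify what remains. This keeps the signals bounded, much as modulo reduction does in \cite{bs}. The feedback is subtracted from one input and added to the other, so it aligns the inputs without changing their sum.

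\begin{proposition}\label{prop:layer}
Let $\alpha>0$ satisfy $c_j:=\sqrt{\alpha P_j}>1$ for $j=1,2$, and define
\[
t_j=\frac{\sqrt{P_j}}{\sigma},\qquad p_j=\frac{\sigma}{2\alpha\sqrt{P_j}},\qquad q_j=\frac{p_j}{1-c_j^{-2}},\qquad\nu=\sigma^2-c_1^2q_1-c_2^2q_2 .
\]
Suppose that $\nu>\max\{c_1^2,c_2^2\}$, and put
\[
\mu_1=t_1\sqrt{\nu-c_2^2},\quad\mu_2=t_2\sqrt{\nu-c_1^2},\quad\mu=\mu_1+\mu_2,\quad J=\mu^2+\sum_{j=1}^2(c_j^2+1)p_j .
\]
Then $\calC_\IF$ contains every nonnegative rate-pair satisfying
\begin{align}
R_j&\le\frac12\ln\frac{1+c_j^2q_j}{1+q_j},\quad j=1,2,\label{lay1}\\
R_j&\le\sC(\mu^2),\quad j=1,2,\label{lay2}\\
R_1+R_2&\le\sC(J).\label{lay3}
\end{align}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:layer}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:high}]
\emph{Converse.} Take a pair attaining the sum-capacity, with gap $\Gamma$ and parameters as in Theorem~\ref{thm:outer} (or \eqref{known}, with $\eps=0$, for PF). Put
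\[
x=\tfrac12\sqrt{P_1P_2}\,(2-\rho_1^2-\rho_2^2).
\]
Let $k=1$ for PF and IF, and $k=2$ for DF. We have $2\rho\le1+\rho^2$ in the first case and $2\rho\le\rho_1^2+\rho_2^2$ in the second. So $P_1+P_2+2\rho\sqrt{P_1P_2}\le\sigma^2-kx$, and \eqref{ob_sum} gives
\begin{equation}\label{gap1}
\Gamma\ge\eps+\frac{kx}{2(1+\sigma^2)} .
\end{equation}
By the inequality of arithmetic and geometric means,
\[
\prod_{j=1}^2\big(1+P_j(1-\rho_j^2)\big)^{1/2}\le\frac{\sqrt{P_1P_2}}2\sum_{j=1}^2\Big(\frac1{P_j}+1-\rho_j^2\Big)\le x+\frac{\sigma\omega}2 .
\]
Hence \eqref{ob_ind} gives $\sigma e^{-\Gamma}\le e^{R_1+R_2}\le(x+\sigma\omega/2)e^{2\sqrt{10\eps}}$, and therefore
\[
x\ge\sigma\big(1-\Gamma-2\sqrt{10\eps}-\omega/2\big).
\]
Substitute this in \eqref{gap1} and write $\kappa=\frac{k\sigma}{2(1+\sigma^2)}$. Since $\eps-2\kappa\sqrt{10\eps}\ge-10\kappa^2$,
\[
(1+\kappa)\Gamma\ge\kappa(1-10\kappa-\omega/2).
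\]
By \eqref{rel}, this gives $\Gamma\ge\frac k{2\sigma}(1-O(\omega))$. The DF bound also applies to the CL region, which lies in $\calC_\DF$.

\emph{Achievability for PF, CL, and DF.} Set $\rho_1^2=\rho_2^2=1-\omega$ in \eqref{known}. The individual bounds then add up to at least $\frac12\ln(P_1P_2\omega^2)=\ln\sigma$. The sum-rate bound equals $\sC(\sigma^2-\sigma(1+O(\omega)))$ for PF and $\sC(\sigma^2-2\sigma)$ for CL. For small $\omega$ both values are below $\ln\sigma$, so both are attained. They give the stated gaps.

\emph{Achievability for IF.} Use Proposition~\ref{prop:layer} with $\alpha=\omega(1+3\omega)$. By \eqref{rel},
\[
c_1c_2=\sigma(1+3\omega),\qquad 1/\omega\le c_j^2\le\alpha\sigma^2,\qquad q_j=p_j(1+O(\omega)),\qquad q_j\ge1/(2\alpha).
\]
Also $c_1^2p_1+c_2^2p_2=\sigma^2/2$. Thus $\nu=\frac{\sigma^2}2(1+O(\omega))$, and the hypotheses hold for small $\omega$.

Since $t_1+t_2=1$ and $t_1c_2^2+t_2c_1^2=c_1c_2$,
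\[
\mu^2=\nu-c_1c_2-t_1t_2\Big(\sqrt{\nu-c_2^2}-\sqrt{\nu-c_1^2}\Big)^2 .
\]
Here $t_1t_2=1/(\sigma\omega)$ and the difference of square roots is $O(\sigma\omega)$, so the last term is $O(\sigma\omega)$. Next, $(c_j^2+1)p_j=c_j^2q_j-q_j/c_j^2$, and $q_j/c_j^2=O(\sigma\omega^{-2}P_j^{-3/2})=O(\sigma\omega)$. It follows that
\[
J=\sigma^2-\sigma(1+O(\omega)),
\]
and $\sC(J)\le\ln\sigma$ for small $\omega$.

It remains to check that this sum-rate is allowed by the individual constraints. We have
\[
\frac{c_j^2}{1+2\alpha}\le\frac{1+c_j^2q_j}{1+q_j}\le c_j^2 .
\]
For small $\omega$ we have $c_j^2\le\mu^2$, so \eqref{lay1} implies \eqref{lay2}. The two bounds in \eqref{lay1} add up to at least $\ln\frac{c_1c_2}{1+2\alpha}$, which is at least $\ln\sigma$ when $\omega\le1/6$. Hence $C_\IF\ge\sC(J)$, which gives the stated gap.
\end{IEEEproof}

\section{Conclusions and open problems}

On the Gaussian MAC, the answer to Question~\ref{q:main} depends on the powers. With one sufficiently weak transmitter, the three models have three different growth exponents, and perfect feedback is the worst of them. At high power, independent feedback matches perfect feedback to leading order in the gap to full cooperation, while doubly-independent feedback doubles that gap. In both regimes the transmitters do strictly better with one shared copy of the output than with two separate copies.

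Several problems remain. We do not determine the sign of $C_\IF-C_\PF$ at high power, where for equal powers it is $O(1/P)$. In particular, we do not know whether $\calC_\PF\subseteq\calC_\IF$ at all powers. The constants in Theorem~\ref{thm:weak} are far from matching, and our proofs give only very small values of $r_0$, $\delta$, and $P_0$. Finding the exact constants, and the ordering of the models at moderate powers, is open. Finally, the code of Proposition~\ref{prop:layer} needs the two feedback noises to cancel exactly. It would be interesting to know whether any correlation short of one lowers the high-power gap below $(1+o(1))/\sigma$.

\appendices

\section{Proof of Proposition~\ref{prop:pool}}\label{app:pool}

We first analyze the inner code, using threshold decoding and the normal approximation as in \cite{ppv}. Let $\calA=(a_1,\ldots,a_L)$ consist of i.i.d.\ $\calN(0,QI_\ell)$ vectors, let $V$ be uniform on $[1:L]$, and let $N,N'\sim\calN(0,I_\ell)$, all independent. Put $F=a_V+N$ and $F'=a_V+N'$.

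\begin{lemma}\label{lem:short}
For every $\bar P>0$ there exists $\Lambda_0$ with the following property. If $0<Q\le\bar P$ and $\ell Q\ge\Lambda_0$, then there are an integer $L$ and a function $K$ of $(\calA,F')$, with values in $[1:L]\cup\{\textsf e\}$, such that
\begin{gather}
H(K|V)\le1+\ln3,\qquad I(K;a_V)\le\ln2,\label{short_cost}\\
I(V;F,K|\calA)\ge\ell\,\sC(Q)+\frac1{200}\sqrt{\frac{\ell Q}{1+Q}}.\label{short_gain}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $d=\sqrt{\ell Q/(1+Q)}$ and $L=\lceil\exp(\ell\sC(Q)+2d)\rceil$. We take $\Lambda_0$ large enough that $L\ge3$. The information density is
\[
\imath(a;y)=\ell\,\sC(Q)+\frac{\|y\|^2}{2(1+Q)}-\frac{\|y-a\|^2}2 .
\]
It satisfies $\E e^{\imath(a;y)}=1$ for each fixed $y$ when $a\sim\calN(0,QI_\ell)$. Let $K=w$ if $w$ is the only index with $\imath(a_w;F')>\ln L+\ln\ln L$. If there is no such unique index, let $K=\textsf e$. By Markov's inequality and the union bound, the event $\mathcal E$ that some $w\ne V$ passes the threshold has probability at most $1/\ln L$.

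Given $V$, we can describe $K$ by saying whether it is $V$, $\textsf e$, or another index, and naming the index in the last case. So $H(K|V)\le\ln3+\Prob(\mathcal E)\ln L\le\ln 3+1$. The ensemble is invariant under relabeling of the indices. Hence, given $a_V$ and the event $K\ne\textsf e$, the index $K$ is uniform. This gives $I(K;a_V)=I(\mathbf 1\{K=\textsf e\};a_V)\le\ln2$, and proves \eqref{short_cost}.

For \eqref{short_gain}, let $\pi(w)=\Prob(V=w|\calA,F)$, $\imath=\imath(a_V;F)$, and $\Sigma=\frac1L\sum_{w\ne V}e^{\imath(a_w;F)}$. Then $\E\Sigma\le1$ and
\[
-\ln\pi(V)=\ln(1+Le^{-\imath}\Sigma)\le(\ln L-\imath)^++\ln(1+\Sigma).
\]
The weights $\frac12\mathbf 1\{w=K\}+\frac12\pi(w)$ sum to at most one. Their expected log-loss therefore bounds the conditional entropy of $V$, and
\begin{equation}\label{equiv}
H(V|\calA,F,K)\le2\ln2+\E\big[(\ln L-\imath)^+\mathbf 1\{K\ne V\}\big].
\end{equation}

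Suppose that no $\Lambda_0$ works. Then \eqref{short_gain} fails along a sequence with $\ell Q\to\infty$, on which we may assume that $Q$ converges. Along it, $\ell\to\infty$, $d\to\infty$, and $\ln L=O(d^2)$, so $\ln\ln L=o(d)$. Define
\[
\xi_\ell=\frac{\imath(a_V;F)-\ell\sC(Q)}d,\qquad\xi'_\ell=\frac{\imath(a_V;F')-\ell\sC(Q)}d .
\]
The variable $\xi_\ell$ is $\ell^{-1/2}$ times a sum of $\ell$ i.i.d.\ copies of
\[
\sqrt{\frac Q{1+Q}}\,\frac{g^2-z^2}2+\frac{gz}{\sqrt{1+Q}},
\]
where $g,z$ are independent standard normals. The same holds for $\xi_\ell'$, with the same $g$ and an independent $z'$. These summands have mean zero, variance one, covariance $\frac Q{2(1+Q)}$, and third absolute moments bounded uniformly in $Q$. By Lyapunov's central limit theorem, $(\xi_\ell,\xi'_\ell)$ converges in law to a jointly Gaussian pair $(\xi,\xi')$ of standard normals with correlation $\varrho\in[0,\frac12]$.

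If $K\ne V$, then either $\mathcal E$ occurs or $\xi'_\ell\le2+o(1)$. We have $\Prob(\mathcal E)\to0$, and the $\xi_\ell$ are uniformly integrable because $\E\xi_\ell^2=1$. So \eqref{equiv} gives
\begin{equation}\label{limit}
\liminf\frac{I(V;F,K|\calA)-\ell\sC(Q)}d\ge2-\E\big[(2-\xi)^+\mathbf 1\{\xi'\le2\}\big].
\end{equation}
Let $\tau=\Prob(\xi>2)>0.022$ and $\psi=\E(\xi-2)^+$. Integrating the bound $\Prob(\xi>x)\le\varphi(x)/2$ over $x\ge2$ shows that $\psi\le\tau/2$. Since $\E(2-\xi)^+=2+\psi$ and $\E[\xi|\xi']=\varrho\xi'$, the right side of \eqref{limit} equals
\begin{align*}
\E\big[(2-\xi)^+\mathbf 1\{\xi'>2\}\big]-\psi
&\ge\E\big[(2-\varrho\xi')\mathbf 1\{\xi'>2\}\big]-\psi\\
&=2(1-\varrho)\tau-(1+\varrho)\psi\ge\tau/4>1/200 .
\end{align*}
This contradicts the choice of the sequence.
\end{IEEEproof}

We now build the outer code. The transmitters jointly forward a commonly known description of the previous block, as in \cite{gb} and \cite[Theorem~1]{kle}, and the receiver decodes backward \cite{wv}. We make the inner codebook part of the cooperative codeword, so that the channel output is exactly Gaussian.

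Set
\[
\theta=\frac1{200\sqrt{2(1+\bar P)}},\qquad c=\frac{\sqrt\theta}{2(1+\bar P)},\qquad\Lambda=\max\{2\Lambda_0,\,6(1+\bar P)\},
\]
and let $\beta=\theta\sqrt{P/\ell}$ and $Q=P-\beta$. The hypotheses give $R>0$ and $p\le\beta\le P/2$. In particular $\ell Q\ge\Lambda_0$, so Lemma~\ref{lem:short} applies.

One \emph{super-symbol} occupies $\ell$ channel uses. Let $U=(\calA,W)$, where $W\sim\calN(0,I_\ell)$ is independent of $(\calA,V)$. Given $(U,V)$, the inputs are
\[
X_1=\sqrt\beta\,W+a_V,\qquad X_2=\sqrt p\,W,
\]
with powers $P$ and $p$. The receiver sees $Y=(\sqrt\beta+\sqrt p)W+F$. Transmitter 2 subtracts $(\sqrt\beta+\sqrt p)W$ from its feedback to obtain $F'$, and computes $K$.

\emph{Codebook generation:} Use $B$ blocks of $n$ super-symbols. Let $\calT$ be the typical set for $K^n$. Its size is at most $e^{n(H(K)+\zeta)}$, where $\zeta>0$ is arbitrarily small. Independently for each block $b$, draw i.i.d.\ sequences $u_b^n(k)$ for $k\in\calT$, and i.i.d.\ uniform sequences $v_b^n(k,m)$ for $k\in\calT$ and $m\in[1:\lceil e^{n\ell R_1}\rceil]$. Fix $k_0\in\calT$.

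\emph{Encoding:} At the start of block $b$, both transmitters know $k_{b-1}$. They use $u_b^n(k_{b-1})$, and transmitter 1 uses $v_b^n(k_{b-1},m_b)$ to send $m_b$. Let $k_b$ be the resulting sequence of $n$ decisions at transmitter 2. An error is declared if $k_b\notin\calT$.

Under IF, transmitter 1 has the same feedback and computes $k_b$ itself. Under DF, we add $9n$ channel uses after each block. In them transmitter 1 is silent, and transmitter 2 sends a random bin index of $k_b$, of $3n$ nats, at power one. Transmitter 1 decodes the index because $9\sC(1)>3$. It then recovers $k_b$ by Slepian--Wolf decoding \cite[Chapter~10]{egk} with side information $v_b^n$, because $H(K|V)<3$. The added slots multiply the rate by $\ell/(\ell+9)$ and raise the power of transmitter 2 to at most $p+9/\ell$.

After block $B$, transmitter 1 sends $k_B$ to the receiver with a point-to-point code. The time needed does not depend on $B$, so its cost vanishes as $B\to\infty$.

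\emph{Decoding:} For $b=B,\ldots,1$, the receiver already knows $k_b$. It finds the unique pair $(k,m)$ for which $(u_b^n(k),v_b^n(k,m))$ is typical with the outputs of block $b$ and with $k_b$. It takes this pair as its estimate of $(k_{b-1},m_b)$.

\emph{Probability of error analysis:} The codebook of block $b$ is independent of $k_{b-1}$, so the true tuples $(U,V,Y,K)$ in that block are i.i.d. Wrong pairs with $k=k_{b-1}$, and those with $k\ne k_{b-1}$, are rejected with high probability if, respectively,
\begin{equation}\label{two}
\ell R_1<I(V;Y,K|U),\qquad\ell R_1<I(U,V;Y,K)-H(K).
\end{equation}
By \eqref{short_gain} and $Q\ge P/2$,
\[
\tfrac1\ell I(V;Y,K|U)=\tfrac1\ell I(V;F,K|\calA)\ge\sC(P-\beta)+\beta\ge\sC(P)+\beta/2\ge\sC(P)+\sqrt{\beta p}/2 .
\]
For the second condition, $X_1+X_2$ is white Gaussian with variance $P+p+2\sqrt{\beta p}$, and $K\to a_V\to Y$ is a Markov chain. Using \eqref{short_cost} and $1+\ln6<3$,
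\begin{align*}
I(U,V;Y,K)-H(K)&=I(U,V;Y)-I(K;Y)-H(K|U,V,Y)\\
&\ge\ell\,\sC\big(P+2\sqrt{\beta p}\big)-3\\
&\ge\ell\Big(\sC(P)+\frac{\sqrt{\beta p}}{2(1+\bar P)}\Big)-3=\ell R,
\end{align*}
where the last inequality uses $2\sqrt{\beta p}\le P$. So both conditions in \eqref{two} hold for every $R_1<R$. Letting $n\to\infty$ and then $B\to\infty$ proves the proposition.

\section{Proof of Proposition~\ref{prop:layer}}\label{app:layer}

Let $\lambda_1=c_1$, $\lambda_2=-c_2$, and $\gamma=c_1c_2/(c_1+c_2)$. Since $t_j=c_j/(c_1+c_2)$, the definitions give
\begin{equation}\label{ident}
\gamma=t_1c_2=t_2c_1,\qquad\lambda_1p_1+\lambda_2p_2=0,\qquad q_j=p_j+q_j/c_j^2 .
\end{equation}
All signals below are vectors of length $n$, and the subscript $b$ denotes the block.

\emph{Codebook generation:} Use blocks $b\in[0:B+1]$. Transmitter $j$ has messages $m_{j,1},\ldots,m_{j,B}$, each of rate $R_j$, and we set $m_{j,b}=1$ for $b\in\{-1,0,B+1\}$. For each block, independently draw codewords
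\[
\phi_{j,b}(m_j)\sim\calN(0,p_jI_n),\qquad u_b(m_1,m_2)\sim\calN(0,I_n).
\]
Also draw independent vectors $r_{j,B+1}\sim\calN(0,q_jI_n)$, known to all parties. Write $\phi_{j,b}=\phi_{j,b}(m_{j,b})$ and $U_b=u_b(m_{1,b-1},m_{2,b-1})$.

\emph{Encoding:} Before transmission, transmitter $j$ computes from its own messages the remainders
\[
r_{j,b-1}=\phi_{j,b}+r_{j,b}/\lambda_j,\qquad b=B+1,\ldots,0 .
\]
By \eqref{ident}, each $r_{j,b}$ has law $\calN(0,q_jI_n)$. It is independent of the codebooks of blocks $0,\ldots,b$. In block $b$ the inputs are
\begin{align*}
X_{1,b}&=\mu_1U_b+\lambda_1r_{1,b-1}-\gamma\tilde Y_{b-1},\\
X_{2,b}&=\mu_2U_b+\lambda_2r_{2,b-1}+\gamma\tilde Y_{b-1},
\end{align*}
where $\tilde Y_{-1}=0$ and $\tilde Y_b$ is defined below. The terms in $\tilde Y_{b-1}$ cancel in the sum, which is
\begin{equation}\label{sumsig}
S_b=\mu U_b+\sum_j\lambda_jr_{j,b-1}=\mu U_b+\sum_j(\lambda_j\phi_{j,b}+r_{j,b}).
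\end{equation}

\emph{Decoding at the transmitters:} Let $Y_b'=S_b+Z_b'$ be the shared feedback. After block $b$, transmitter 2 forms
\[
Y_b'-\mu U_b-\lambda_2r_{2,b-1}=\lambda_1\phi_{1,b}+r_{1,b}+Z_b'
\]
and decodes $m_{1,b}$, treating $r_{1,b}$ as noise. The signal variance is $c_1^2p_1=(c_1^2-1)q_1$ and the noise variance is $1+q_1$. So decoding succeeds with high probability when \eqref{lay1} holds strictly. Transmitter 1 decodes $m_{2,b}$ in the same way. Both then know $U_{b+1}$ and
\[
\tilde Y_b:=Y_b'-\mu U_b-\sum_j\lambda_j\phi_{j,b}=r_{1,b}+r_{2,b}+Z_b' .
\]

\emph{Power:} For $b\ge1$, substituting $\tilde Y_{b-1}$ and using \eqref{ident} gives
\begin{align*}
X_{1,b}&=\mu_1U_b+t_1(c_1r_{1,b-1}-c_2r_{2,b-1})-t_1c_2Z'_{b-1},\\
X_{2,b}&=\mu_2U_b+t_2(c_1r_{1,b-1}-c_2r_{2,b-1})+t_2c_1Z'_{b-1}.
\end{align*}
The three terms in each line are independent. The power of $X_{1,b}$ is therefore
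\[
t_1^2\big[(\nu-c_2^2)+(\sigma^2-\nu)+c_2^2\big]=P_1,
\]
and likewise that of $X_{2,b}$ is $P_2$. Block $0$ has finite power, so its effect on the average vanishes as $B\to\infty$.

\emph{Decoding at the receiver:} For $b=B,\ldots,1$, the receiver already knows the messages of all later blocks, and hence $r_{1,b}$ and $r_{2,b}$. By \eqref{sumsig} it can form
\begin{align*}
O_1&=Y_{b+1}-\sum_j\lambda_jr_{j,b}=\mu U_{b+1}+\big[Z_{b+1}\big],\\
O_2&=Y_b-\sum_jr_{j,b}=\sum_j\lambda_j\phi_{j,b}+\big[\mu U_b+Z_b\big],\\
O_3&=Y_{b-1}-\sum_j\frac{r_{j,b}}{\lambda_j}=\sum_j\phi_{j,b}+\Big[\sum_j\lambda_j\phi_{j,b-1}+\mu U_{b-1}+Z_{b-1}\Big].
\end{align*}
It looks for the unique $(m_1,m_2)$ that passes two tests. The first is that $u_{b+1}(m_1,m_2)$ is typical with $O_1$. The second is that $(u_{b+1}(m_1,m_2),\phi_{1,b}(m_1),\phi_{2,b}(m_2))$ is typical with $(O_1,O_2,O_3)$.

\emph{Probability of error analysis:} The bracketed terms are white Gaussian vectors, independent of each other and of the three codebooks being searched. For every wrong pair, $u_{b+1}(m_1,m_2)$ is independent of $O_1$. So the first test rejects all pairs with exactly one wrong message, with high probability, when \eqref{lay2} holds strictly.

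If both messages are wrong, all three candidate codewords are independent of $(O_1,O_2,O_3)$. The observations are themselves independent. Indeed, they are jointly Gaussian, $O_1$ shares no term with the others, and the per-letter covariance of $O_2$ and $O_3$ is $\lambda_1p_1+\lambda_2p_2=0$. With $A=c_1^2p_1+c_2^2p_2$, the per-letter mutual information between the true codewords and the observations is thus
\[
\frac12\ln(1+\mu^2)+\frac12\ln\frac{1+\mu^2+A}{1+\mu^2}+\frac12\ln\frac{1+\mu^2+A+p_1+p_2}{1+\mu^2+A}=\sC(J).
\]
So the second test rejects all these pairs, with high probability, when \eqref{lay3} holds strictly. For fixed $B$ there are finitely many decoding steps, and the total error probability vanishes as $n\to\infty$. The achieved rates are $BR_j/(B+2)$. Letting $B\to\infty$ and taking the closure proves the proposition.

\end{document}
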